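# Propagation and Limited Choice: Tight Bounds on the Speed-Up from Refining STIT Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyon and van Berkel refined the labelled calculi $\mathsf{G3Ldm}_n^m$, for STIT logics with $m$ agents and at most $n$ choices, by replacing structural rules with propagation rules. They noted that this gives shorter proofs. We determine how much shorter, counting inferences in tree-like derivations and keeping $n$ and $m$ fixed. For unlimited choice ($n=0$) and for $n=1$, the gain is at most a constant factor. For every $n\ge 2$, formulae with refined derivations of length $s$ need unrefined derivations of length $\Theta(s\log s/\log\log s)$ in the worst case. The lower bound uses only one agent. It persists when the unrefined calculus, with its atomic initial sequents, is extended by analytic cut and any finite set of sound structural rules on relational atoms. In height, the gain is at most a constant factor for every $n$.

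## 1 Introduction

STIT logics describe what agents bring about through their choices [1]. The logics $\mathsf{Ldm}_n^m$ of Xu [15] concern $m$ independent agents with at most $n$ choices each, where $n=0$ means that there is no limit. Lyon and van Berkel [6] gave these logics cut-free labelled calculi $\mathsf{G3Ldm}_n^m$ in the style of Negri [9]. They then *refined* them into calculi $\mathsf{Ldm}_n^m\mathsf L$, which have no rules for reflexivity or Euclideanity. Instead, a *propagation rule* [13] sends a formula along a whole path of relational atoms in one step. Refinement has since become a general method [5], and proof-search has been extended to multi-agent and deontic STIT logics [7].

Shorter proofs are among the benefits of refinement mentioned in [6], but the saving is not quantified there. Expanding each propagation step separately shows that it is at most quadratic. The closest later work is by Lyon and Ostropolski-Nalewaja [8], who prove in a general framework that calculi with Horn rules and their refinements are polynomially equivalent. We know of no earlier superlinear lower bound or subquadratic upper bound for the STIT calculi.

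The answer depends on the limited choice rule, which refinement leaves untouched. Read bottom-up, this rule merges two classes of labels, while propagation tests whether two labels share a class. A derivation thus behaves like a branching run of a *set-union* algorithm, in which Euclideanity creates pointers. The cost of pointers for set union was studied by Tarjan [12]. The rate $\log s/\log\log s$ appears in the worst-case bounds of Blum [2] and in the bounds of Westbrook and Tarjan [14] for backtracking. In proof theory, Bonet and Buss [3] obtained inverse-Ackermann bounds for a related transitive closure problem.

These lower bounds do not directly apply to shortest derivations. A derivation may choose and reorder its merges, and the limited choice rule can relate any two labels in one step. Our hard formulae borrow the version tree of Pătraşcu [10, Sec. 2.2] and use a Reed–Solomon code [11]. We show that each way of avoiding a Euclideanity inference incurs a cost elsewhere in the derivation.

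We obtain three results, for fixed $n,m$ and tree-like derivations. First, a refined derivation of length $s$ can be turned into an unrefined one of length $O(s\log s/\log\log s)$, and of length $O(s)$ if $n\le1$. Second, the former bound is optimal for all $n\ge2$ and $m\ge1$. It remains optimal when $\mathsf{G3Ldm}_n^m$ is extended with finitely many sound structural rules, a one-step transfer rule for diamonds, and analytic cut. Last, refinement reduces height by at most a constant factor.

Sec. 2 recalls the calculi and states the main theorem. The upper bounds are given in Sec. 3 and the lower bound in Sec. 4. Two routine proofs are deferred to App. A.

## 2 Logical Preliminaries

Throughout, $m\ge1$ and $n\ge0$ are fixed. Implicit constants may depend on them and on the calculus under discussion.

**Definition 1 (Language and Frames [6]).** Formulae are given by
$$\phi::=p\mid\overline p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Box\phi\mid\Diamond\phi\mid[i]\phi\mid\langle i\rangle\phi\qquad(1\le i\le m).$$
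The negation $\overline\phi$ is obtained by dualizing all literals and operators. An *$\mathsf{Ldm}_n^m$-frame* is a non-empty set $W$ with relations $\mathcal R_1,\dots,\mathcal R_m$ such that:

- **(C1)** each $\mathcal R_i$ is an equivalence relation;
- **(C2)** $\bigcap_i\mathcal R_i(u_i)\neq\emptyset$ for all $u_1,\dots,u_m\in W$;
- **(C3)** if $n>0$, each $\mathcal R_i$ has at most $n$ classes.

The operators $\Box,\Diamond$ quantify over $W$, and $[i],\langle i\rangle$ over $\mathcal R_i$-successors.

A *sequent* is a finite set of relational atoms $\mathcal R_iwu$ and labelled formulae $w:\phi$. Its *$i$-components* are the classes of labels connected by $\mathcal R_i$-atoms, ignoring direction. In every rule, each premise contains the conclusion. Fig. 1 therefore lists only what the conclusion must contain and what the premises add.

| Rule | The conclusion contains | The premises add |
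|---|---|---|
| $(\mathsf{id})$ | $w:p,\ w:\overline p$ | (no premises) |
| $(\vee)$ | $w:\phi\vee\psi$ | $w:\phi,\ w:\psi$ |
| $(\wedge)$ | $w:\phi\wedge\psi$ | $w:\phi$ in one premise, $w:\psi$ in the other |
| $(\Box)$ | $w:\Box\phi$ | $z:\phi$ |
| $(\Diamond)$ | $w:\Diamond\phi$ | $u:\phi$ |
| $([i])$ | $w:[i]\phi$ | $\mathcal R_iwz,\ z:\phi$ |
| $(\mathsf{IOA})$ | | $\mathcal R_1u_1z,\dots,\mathcal R_mu_mz$ |
| $(\mathsf{APC}_n^i)$, if $n>0$ | | $\mathcal R_iw_jw_k$, one premise for each $0\le j<k\le n$ |
| $(\langle i\rangle)$ | $\mathcal R_iwu,\ w:\langle i\rangle\phi$ | $u:\phi$ |
| $(\mathsf{refl}_i)$ | | $\mathcal R_iww$ |
| $(\mathsf{eucl}_i)$ | $\mathcal R_iwu,\ \mathcal R_iwu'$ | $\mathcal R_iuu'$ |
| $(\mathsf{Pr}_i)$ | $w:\langle i\rangle\phi$, with $w,u$ in one $i$-component | $u:\phi$ |

**Fig. 1.** The label $z$ is an eigenvariable. The calculus $\mathsf G:=\mathsf{G3Ldm}_n^m$ has all rules except $(\mathsf{Pr}_i)$. The calculus $\mathsf L:=\mathsf{Ldm}_n^m\mathsf L$ has all rules except $(\langle i\rangle)$, $(\mathsf{refl}_i)$ and $(\mathsf{eucl}_i)$.

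Derivations are trees, and the *length* $|\Pi|$ of a derivation $\Pi$ is its number of nodes.

*Remark 1.* In [6], the $([i])$ rule of $\mathsf G$ discards its principal formula. This affects neither least length nor least height. Keeping the formula is harmless. Conversely, a second application to the same labelled formula on a branch can be deleted, by substituting the first eigenvariable for the second.

Our lower bound covers the following extensions of $\mathsf G$.

**Definition 2 (Local Calculus).** A *structural rule* is given by a finite set $P$ of relational atoms over *parameters* $\vec u$, and finite sets $Q_1,\dots,Q_l$ of relational atoms over $\vec u$ and eigenvariables $\vec z$. Its conclusion contains $P$, and its $j$-th premise adds $Q_j$. It is *sound* iff every $\mathsf{Ldm}_n^m$-frame satisfies
$$\forall\vec u\,\Big(\bigwedge P\to\bigvee_j\exists\vec z\,\bigwedge Q_j\Big).$$
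A *local calculus* consists of $\mathsf G$, finitely many further sound structural rules, and possibly the following rules:

- *Transfer:* the conclusion contains $w:\langle i\rangle\phi$ and one of $\mathcal R_iwu$, $\mathcal R_iuw$. The premise adds $u:\langle i\rangle\phi$.
- *Analytic cut:* one premise adds $w:\psi$ and the other adds $w:\overline\psi$, where $\psi$ is a subformula of the formula being derived.

The rules $(\mathsf{refl}_i)$, $(\mathsf{eucl}_i)$, $(\mathsf{IOA})$ and $(\mathsf{APC}_n^i)$ are themselves sound structural rules. Transfer is the kind of rule used for transitivity and Euclideanity in nested sequent calculi (cf. [4]).

**Definition 3 (Simulation Cost).** Let $\ell_{\mathsf C}(\phi)$ be the least length of a derivation of $w:\phi$ in the calculus $\mathsf C$. We put
$$S_{\mathsf C}(s):=\sup\{\ell_{\mathsf C}(\phi)\mid\ell_{\mathsf L}(\phi)\le s\}.$$

**Theorem 1 (Speed-Up).** *Let $\mathsf C$ be a local calculus, for instance $\mathsf G$. If $n\le1$, then $S_{\mathsf C}(s)=O(s)$. If $n\ge2$, then*
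$$S_{\mathsf C}(s)=\Theta\!\left(\frac{s\log s}{\log\log s}\right).$$

## 3 Simulating the Propagation Rules

Two labels $w,u$ are *linked* (for agent $i$) iff the sequent contains both $\mathcal R_iwu$ and $\mathcal R_iuw$. We apply rules bottom-up and treat each agent separately.

**Lemma 1 (Linking).** *In $\mathsf G$, the ends of an atom can be linked by two inferences. The ends of a path of $j\ge0$ links can be linked by at most $2j+1$ inferences.*

*Proof.* Given $\mathcal R_iwu$, the rule $(\mathsf{refl}_i)$ adds $\mathcal R_iww$, and $(\mathsf{eucl}_i)$ then adds $\mathcal R_iuw$. If $w$ is linked to $u$ and $u'$, two applications of $(\mathsf{eucl}_i)$ link $u$ to $u'$. Repeat this along the path, or use $(\mathsf{refl}_i)$ if $j=0$. ∎

To keep paths short, we use a variant of Blum's set-union structure [2]. Fix an integer $k\ge2$, and put $\lambda(A):=\lfloor\log_k|A|\rfloor$ for each component $A$.

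**Definition 4 (Organized Component).** A component $A$ is *organized* iff it has a set $H(A)\subseteq A$ of *hubs*, one of which is its *root*, such that:

1. every other hub is linked to the root;
2. $|H(A)|\le|A|/k^{\lambda(A)}$, and hence $|H(A)|<k$;
3. every label of $A$ is joined to a hub by at most $2\lambda(A)$ links.

A singleton is organized, with its only label as root.

**Lemma 2 (Merging).** *Suppose that a new atom joins two organized components $A,B$ in a sequent with at most $N$ labels. Then $D=A\cup B$ can be organized by $O(k+\log_kN)$ inferences of $\mathsf G$.*

*Proof.* Assume that $\lambda(A)\ge\lambda(B)$. Link the ends of the new atom and then the two roots. By Lem. 1, this takes $O(1+\log_kN)$ inferences. The root of $A$ becomes the root of $D$. It is within $2\lambda(A)+1$ links of each label of $A$, and within $2\lambda(B)+2$ links of each label of $B$. There are three cases.

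(i) If $\lambda(D)>\lambda(A)$, let the root be the only hub.

(ii) If $\lambda(D)=\lambda(A)>\lambda(B)$, put $H(D):=H(A)$.

(iii) If $\lambda(D)=\lambda(A)=\lambda(B)$, put $H(D):=H(A)\cup H(B)$. Link each hub of $B$ to the new root, using $O(k)$ inferences.

Condition 1 holds in each case. In (i) and (ii), condition 2 is immediate and condition 3 follows from the distances above. In (iii), condition 2 follows by adding the bounds for $A$ and $B$, and condition 3 is inherited. ∎

**Theorem 2 (Upper Bound).** *We have $S_{\mathsf G}(s)=O(s\log s/\log\log s)$. If $n\le1$, then $S_{\mathsf G}(s)=O(s)$.*

*Proof.* We copy an $\mathsf L$-derivation of length at most $s$ from the root upwards, keeping all components organized. The inserted inferences only add atoms inside components, so they affect no side condition.

Each original inference introduces at most $m+n+1$ labels, so every sequent has $N=O(s)$ labels. Each premise adds at most $m$ atoms. We regard new labels as singletons and apply Lem. 2 whenever an atom joins two components.

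At a $(\mathsf{Pr}_i)$ inference, the labels $w,u$ are joined by at most $4\log_kN+2$ links. We link them by Lem. 1 and apply $(\langle i\rangle)$. Each original node therefore costs $O(k+\log_kN)$ inferences. Taking $k=\lceil\sqrt{\log s}\,\rceil$ gives the first claim.

If $n=1$, replace $(\mathsf{Pr}_i)$ by an instance of $(\mathsf{APC}_1^i)$ adding $\mathcal R_iwu$, followed by $(\langle i\rangle)$.

If $n=0$, each original $\mathcal R_i$-atom attaches a fresh eigenvariable to an $i$-component. We can thus keep every non-root label linked directly to the root of its component, at constant cost per atom. Each propagation then has constant cost. ∎

A different translation, which may greatly increase length, controls height. Its proof is in App. A.

**Theorem 3 (Height).** *If $w:\phi$ has an $\mathsf L$-derivation of height $h$, then it has a $\mathsf G$-derivation of height $O(h)$.*

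## 4 Limited Choice and the Lower Bound

In this section $n\ge2$. Fix integers $d\ge2$ and $t\ge1$ and a prime $q\ge2d$. Let $F=\{0,\dots,q-1\}$ be the field with $q$ elements.

### 4.1 The Formulae $\Phi$

We start from a complete $q$-ary tree with subdivided edges. Write $\varepsilon$ for the empty word, and $a^-$ for the word $a$ without its last letter.

**Definition 5 (The Graph).** The vertex set $V$ consists of the words over $F$ of length at most $d$, a *midpoint* $a^\circ$ for each non-empty such word $a$, and $n-2$ further vertices $c_3,\dots,c_n$. The *edges* are the pairs in
$$E_0:=\{(c_j,x)\mid 3\le j\le n,\ x\in V\setminus\{c_j\}\},$$
$$E_j:=\{(a,a^\circ),(a^\circ,a^-)\mid |a|=d+1-j\}\qquad(1\le j\le d).$$
The colouring $\chi$ gives colour $1$ to words, colour $2$ to midpoints, and colour $j$ to $c_j$. For a word $a$, the *subtree* $T_a$ consists of $a$ and all $b,b^\circ$ such that $b$ properly extends $a$.

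The colouring $\chi$ is proper. For $a\ne\varepsilon$, the only edge outside $E_0$ with exactly one end in $T_a$ is $(a,a^\circ)$.

Take a variable $p_x$ for each $x\in V$, and put
$$e(x,y):=\Diamond(p_x\wedge\langle1\rangle p_y).$$
For $j\ge1$, let $\Delta_j$ consist of the formulae $e(x,y)$ with $(x,y)\in E_j$. Let $\Delta_0$ consist of the formulae $e(x,y)$ with $(x,y)\in E_0$, together with $\Box\overline p_x$ for all $x\in V$.

*Example 1.* Let $n=2$, and suppose that each $p_x$ holds at exactly one world of a model. If $e(a,a^\circ)$ and $e(a^\circ,a^-)$ are false, then the worlds of $a$ and $a^-$ both lie outside the choice-cell of $a^\circ$. Since agent $1$ has only two choices, they share a cell. In this way, $\Delta_j$ permits the merges at the $j$-th layer of the tree, counted from the leaves.

Let $K$ be the set of pairs $(v,x)\in F^d\times F^d$ whose concatenation is $f(0)f(1)\cdots f(2d-1)$ for a polynomial $f$ over $F$ of degree at most $d+1$. By interpolation:

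> **(K)** Any assignment of letters to $d+2$ of the $2d$ positions extends to exactly one member of $K$.

In particular, each $v\in F^d$ has exactly $q^2$ partners $x$.

**Definition 6 (Addresses, Goal Variables, $\Phi$).** An *address* is a pair $\alpha=(h,v)$, where $1\le h\le t$ and $v$ is a word of length at most $d$. Its *level* is $|\alpha|:=|v|$. For $|v|<d$ and $\sigma\in F$, put $\alpha\sigma:=(h,v\sigma)$. We say that $(h,v')$ *extends* $(h,v)$ iff $v$ is a prefix of $v'$.

Each address has $q^2$ *goal variables* of its own.

- If $|\alpha|<d$, these are *exit variables* $r_{\alpha,j}$, and
$$\kappa_\alpha:=\phi_{\alpha0}\wedge\dots\wedge\phi_{\alpha(q-1)}\wedge(r_{\alpha,1}\vee\overline r_{\alpha,1})\wedge\dots\wedge(r_{\alpha,q^2}\vee\overline r_{\alpha,q^2}).$$
- If $\alpha=(h,v)$ has level $d$, they are *query variables* $g_{\alpha,x}$ with $(v,x)\in K$, and
$$\kappa_\alpha:=\bigwedge_{x\,:\,(v,x)\in K}\big(g_{\alpha,x}\vee e(x,\varepsilon)\big).$$

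In both cases $\phi_\alpha:=\delta_1\vee\dots\vee\delta_l\vee\kappa_\alpha$, where $\delta_1,\dots,\delta_l$ lists $\Delta_{|\alpha|}$. Finally,
$$\Phi:=\phi_{(1,\varepsilon)}\wedge\dots\wedge\phi_{(t,\varepsilon)}.$$
All iterated conjunctions and disjunctions associate to the right.

Every query concerns a path through $d$ merges. The code $K$ prevents different queries from sharing shortcuts along these paths. The exits make it expensive to merge early, before the derivation has branched into different addresses.

**Lemma 3 (Short Refined Derivations).** *There is a constant $\gamma$, depending only on $n$, such that $\ell_{\mathsf L}(\Phi)\le\gamma tq^{d+2}$.*

*Proof.* Split $w:\Phi$ into its $t$ conjuncts. In each, decompose the disjunction, and apply $(\Box)$ to obtain a label $w_x$ with $w_x:\overline p_x$ for every $x\in V$.

From then on, a sequent has a derivation of length five whenever it contains $w:e(x,y)$ and has $w_x,w_y$ in one $1$-component. To obtain it, apply $(\Diamond)$ at $w_x$ and then $(\wedge)$. The left premise is initial. In the right premise, $(\mathsf{Pr}_1)$ adds $w_y:p_y$, giving an initial sequent.

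On reaching $\phi_\alpha$ with $|\alpha|=j\ge1$, decompose its disjunction. Then, for each word $a$ of length $d+1-j$ in turn, apply $(\mathsf{APC}_n^1)$ to
$$w_{a^-},\ w_a,\ w_{a^\circ},\ w_{c_3},\dots,w_{c_n}.$$
Any two of these vertices, except $a^-$ and $a$, are joined by an edge of $E_0\cup E_j$. Hence all premises but one close in five steps. We continue in the remaining premise, which adds $\mathcal R_1w_{a^-}w_a$.

At every address, we next split $\kappa_\alpha$. Each exit closes in two steps. At level $d$, the labels of all words lie in the component of $w_\varepsilon$, so each query closes in six steps.

There are $tq^j$ addresses of level $j$, and each costs $O(q^{d+1-j}+q^2)$ inferences. Since $d+1\le q$, the total is $O(tq^{d+2})$. ∎

These derivations apply $(\mathsf{APC}_n^1)$ only to roots of distinct trees, so all their sequents are forestlike in the sense of [6].

### 4.2 Following a Branch

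Fix a local calculus $\mathsf C$ and a $\mathsf C$-derivation $\Pi$ of $w:\Phi$. From now on, 'sequent' means a node of $\Pi$. Every formula in $\Pi$ is a subformula of $\Phi$ or of $\overline\Phi$, and belongs to exactly one of three kinds:

- A *control formula* is a subformula of $\Phi$ in which some goal variable occurs unnegated. It *covers* the goal variables that so occur.
- A *dual formula* is the negation of a control formula.
- A *graph formula* contains no goal variable. It is a subformula of some $\Box\overline p_x$ or $e(x,y)$, or the negation of one.

Each goal variable occurs unnegated exactly once in $\Phi$. Hence every control formula occurs exactly once in $\Phi$, and those covering a given variable form a chain under the subformula relation.

**Definition 7 (Aim).** A sequent is *aimed at* a goal variable $r$ iff (i) all its control formulae cover $r$, and (ii) if $r$ is a query variable, it contains no negation of a control formula covering $r$.

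We equip each sequent with a map $I$ from labels to $V$. At the root, $I$ is constantly $\varepsilon$. On passing to a premise, it changes only on the eigenvariables $z$ of the inference:

- For $(\Box)$ on $\Box\overline p_x$ or on $\overline{e(x,y)}=\Box(\overline p_x\vee[1]\overline p_y)$, put $I(z):=x$.
- For $([1])$ on $[1]\overline p_y$, put $I(z):=y$.
- For the $j$-th premise of a structural rule, suppose that the $\mathcal R_1$-atoms of $Q_j$ connect $z$ to a parameter, ignoring direction. Then $z$ takes the value of the first such parameter. If there is none, put $I(z):=\varepsilon$.

No other box formulae occur in $\Pi$, so this covers all cases. Note that $I$ depends only on the node.

**Definition 8 (Refutation).** Let $R$ be a reflexive and symmetric relation on $V$. The structure $M_R$ has domain $V$, interprets $\mathcal R_1$ as $R$ and each other $\mathcal R_i$ as $V\times V$, and makes $p_x$ true exactly at $x$. We say that $R$ *refutes* a sequent iff, in $M_R$ under $I$, all its relational atoms are true and all its labelled graph formulae are false.

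The relation $R$ need not be transitive. We will use the following observation.

> **(P)** The truth value of an atom or labelled graph formula is either independent of $R$, or is determined by whether one particular pair lies in $R$.

For $\mathcal R_1wu$, the pair is $(I(w),I(u))$. For $w:\langle1\rangle p_y$ and $w:p_x\wedge\langle1\rangle p_y$, it is $(I(w),y)$. For $w:e(x,y)$, it is $(x,y)$. The negations of these formulae have the same pairs, and the remaining cases do not depend on $R$.

**Definition 9 (Frame Inference, Support).** The *frame inferences* and their *supports* $U\subseteq V$ are the following:

- a structural inference, where $U$ consists of $\varepsilon$ and the values of the parameters;
- a transfer of $\langle1\rangle p_y$ from $w$ to $u$, where $U=\{I(w),I(u),y\}$;
- a cut on a graph formula, where $U$ consists of the ends of its pair in (P), if there is one.

Let $k$ be a bound on the size of supports that depends only on $\mathsf C$. The truth values of the items added by a frame inference depend only on the restriction of $R$ to its support. Such an inference adds no control or dual formula, so its premises keep every aim of its conclusion.

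**Lemma 4 (Frame Inferences).** *Suppose that $R$ refutes the conclusion of a frame inference with support $U$. If the restriction of $R$ to $U$ is an equivalence relation with at most $n$ classes, then $R$ refutes some premise.*

*Proof.* For a cut, choose the premise whose new formula is false. For transfer, we have $(I(w),I(u))\in R$ and $(I(w),y)\notin R$. Transitivity on $U$ gives $(I(u),y)\notin R$.

For a structural rule, the restriction of $M_R$ to $U$ is based on an $\mathsf{Ldm}_n^m$-frame, and the values of the parameters satisfy $P$. By soundness, some $Q_j$ holds there for some values of the eigenvariables. Thus parameters connected by the $\mathcal R_1$-atoms of $Q_j$ have $R$-related values.

Consider an $\mathcal R_1$-atom of $Q_j$. Under $I$, either both ends take values of parameters connected in this way, or both take the value $\varepsilon$. In either case the atom is true. Atoms of other agents are always true. ∎

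An application of $(\vee)$ to a control formula *releases* $\delta$ iff one of the two disjuncts is the graph formula $\delta$. The next lemma is a case check, given in App. A.

**Lemma 5 (Other Inferences).** *Let $\Lambda$ be aimed at $r$, and be the conclusion of an inference that is neither $(\mathsf{id})$ nor a frame inference. Then some premise $\Lambda'$ is aimed at $r$ and has this property: every $R$ that refutes $\Lambda$, and makes the released formula false if there is one, refutes $\Lambda'$.*

Let $r$ have address $\alpha$. We say that $R$ *suits* $r$ iff $R$ is disjoint from $E_0\cup\dots\cup E_{|\alpha|}$ and, if $r=g_{\alpha,x}$, also $(x,\varepsilon)\notin R$. A formula released at a sequent aimed at $r$ either belongs to some $\Delta_j$ with $j\le|\alpha|$, or is $e(x,\varepsilon)$ with $r=g_{\alpha,x}$. So if $R$ suits $r$, all such formulae are false in $M_R$.

**Lemma 6 (Leaves).** *Suppose that a leaf is aimed at $r$ and refuted by some $R$. Then $r$ is an exit variable, and it is the unique goal variable occurring by itself as a formula of the leaf.*

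*Proof.* The formulae $u:p_x$ and $u:\overline p_x$ cannot both be false. So the complementary pair of $(\mathsf{id})$ consists of a goal variable and its negation. A goal variable is a control formula covering only itself, so no goal variable other than $r$ can occur as a formula. Since $\overline r$ occurs as well, $r$ is not a query variable. ∎

Call a leaf a *$\beta$-leaf* iff exactly one goal variable occurs by itself as a formula in it, and this variable has address $\beta$.

**Lemma 7 (Exits).** *Let $|\beta|<d$, and let $\Lambda$ be aimed at every exit variable of $\beta$. Suppose that $\Lambda$ is refuted by an equivalence relation that has at most $n$ classes and is disjoint from $E_0\cup\dots\cup E_{|\beta|}$. Then the subderivation of $\Lambda$ has at least $q^2$ many $\beta$-leaves.*

*Proof.* The relation suits each exit variable $r$ of $\beta$. By Lem. 4 and 5, we can climb from $\Lambda$ to a leaf through refuted sequents aimed at $r$. By Lem. 6, this is a $\beta$-leaf, and different variables $r$ give different leaves. ∎

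### 4.3 Counting Inferences

**Theorem 4 (Lower Bound).** *Let $n\ge2$, and let $\mathsf C$ be a local calculus with support bound $k$. Every $\mathsf C$-derivation $\Pi$ of $w:\Phi$ satisfies*
$$|\Pi|\ \ge\ \frac{(d-1)\,t\,q^{d+2}}{k^2+k}.$$

*Proof.* A *test* is a pair $(\alpha,b)$, where $\alpha$ is an address with $2\le|\alpha|\le d$ and $b$ is a word of length $d+2-|\alpha|$. There are $(d-1)tq^{d+2}$ tests. For each test we follow a branch of $\Pi$, and charge the test to the place where we stop.

*Three relations.* Fix a test $(\alpha,b)$ and put $a:=b^-$. Then $a\ne\varepsilon$ and $(a,a^\circ)\in E_{|\alpha|}$. By (K), there is a query variable $g=g_{\alpha',x_0}$ such that $\alpha'$ extends $\alpha$ and $x_0$ extends $b$. Define the following relations on $V$:

- $\sim$ relates vertices with the same colour under $\chi$.
- $\sim_a$ relates vertices with the same colour after colours $1$ and $2$ have been exchanged on $T_a$.
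- $R_b$ agrees with $\sim_a$ on pairs with one end in $T_b$ and the other outside $T_a$. It agrees with $\sim$ on all other pairs.

The first two are equivalence relations with at most $n$ classes. They agree on pairs inside $T_a$ and on pairs outside $T_a$. The relation $\sim$ contains no edge, and $\sim_a$ contains no edge except $(a,a^\circ)$.

Neither end of $(a,a^\circ)$ lies in $T_b$, so $R_b$ contains no edge. Moreover, $x_0\in T_b$ and $\varepsilon\notin T_a$, so $(x_0,\varepsilon)\notin R_b$. Hence $R_b$ suits $g$. For every $U\subseteq V$ we also have:

> **(∗)** If $U$ misses $T_b$, then $R_b$ agrees with $\sim$ on $U$. If $U$ misses $T_a\setminus T_b$, then $R_b$ agrees with $\sim_a$ on $U$.

*The branch.* A sequent has *entered* $\alpha$ iff it contains a control formula that is a subformula of $\phi_\alpha$. If a sequent is aimed at $g$ and has not entered $\alpha$, then all its control formulae properly contain $\phi_\alpha$.

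Starting at the root, we climb through sequents that are aimed at $g$ and refuted by both $\sim$ and $\sim_a$, until $\alpha$ is entered. By Lem. 6, none of these sequents is a leaf. A formula released before $\alpha$ is entered lies in some $\Delta_j$ with $j<|\alpha|$, so it is false for both relations. Lem. 5 therefore takes us past every inference that is not a frame inference. At a frame inference, we move to a premise refuted by both relations, if there is one. This leaves two cases.

*Case 1: we stop at a frame inference before entering $\alpha$.* By Lem. 4, some premise $\Lambda$ is refuted by $\sim_a$. Since we stopped, $\Lambda$ is not refuted by $\sim$.

Call a node a *break* iff $\sim$ refutes the node immediately below it, but not the node itself. This notion does not depend on the test, and $\Lambda$ is a break. Sequents grow upwards and their labels keep their values, so $\sim$ refutes no node above a break. Hence the subderivations of distinct breaks are disjoint.

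Write $\alpha=\beta\sigma$, and charge the test to $(\Lambda,\beta)$. Every control formula of $\Lambda$ properly contains $\phi_\alpha$. It therefore contains the final segment of the conjunction $\kappa_\beta$ that starts with $\phi_\alpha$, and so covers all exit variables of $\beta$. Thus $\Lambda$ is aimed at each of them. Also, $\sim_a$ is disjoint from $E_0\cup\dots\cup E_{|\beta|}$. By Lem. 7, the subderivation of $\Lambda$ has at least $q^2$ many $\beta$-leaves. These sets of leaves are disjoint for distinct pairs $(\Lambda,\beta)$, so at most $|\Pi|/q^2$ pairs are charged.

We now bound the number of tests charged to one pair. The support of the inference below $\Lambda$ must meet $T_a$. Otherwise $\sim$ and $\sim_a$ would agree on it, and $\sim$ would refute $\Lambda$. Now $|a|=d-|\beta|$, and the subtrees of distinct words of equal length are disjoint. So the pair $(\Lambda,\beta)$ leaves at most $k$ possibilities for $a$. There are then $q$ possibilities for $b$ and $q$ for $\alpha$. Consequently, at most $kq^2\cdot|\Pi|/q^2=k|\Pi|$ tests fall under Case 1.

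*Case 2: we enter $\alpha$.* The current sequent is refuted by both $\sim$ and $\sim_a$. On each pair, $R_b$ agrees with one of these relations. By (P), $R_b$ refutes the sequent too.

We continue through sequents aimed at $g$ and refuted by $R_b$. Since $R_b$ suits $g$, Lem. 5 takes us past all inferences other than frame inferences. By (∗) and Lem. 4, we can also pass any frame inference whose support misses $T_b$ or misses $T_a\setminus T_b$. By Lem. 6, we cannot reach a leaf. We therefore reach a frame inference whose support contains vertices
$$x\in T_b\qquad\text{and}\qquad y\in T_{b^-}\setminus T_b.$$
Charge the test to its conclusion $\Lambda$.

Given $\Lambda$, there are at most $k^2$ possibilities for $(x,y)$. Each determines $b$: the words $b$ with $x\in T_b$ are prefixes of a single word, and their sets $T_{b^-}\setminus T_b$ are pairwise disjoint. In turn, $b$ determines the level of $\alpha$. All control formulae of $\Lambda$ cover a common variable, so $\Lambda$ has entered at most one address of that level. This determines $\alpha$. Thus at most $k^2|\Pi|$ tests fall under Case 2.

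Adding the two cases gives $(d-1)tq^{d+2}\le(k+k^2)|\Pi|$. ∎

*Proof (of Thm. 1).* Every local calculus contains $\mathsf G$, so the upper bounds follow from Thm. 2. For the lower bound, let $n\ge2$ and let $s$ be large. Put
$$d:=\left\lfloor\frac{\log s}{2\log\log s}\right\rfloor.$$
By Bertrand's postulate, choose a prime $q$ with $2d\le q\le4d$. Then $q\le\log s$, so $q^{d+2}\le\sqrt s\,(\log s)^2$. Put $t:=\lfloor s/(\gamma q^{d+2})\rfloor$. For large $s$, we have $t\ge1$ and $tq^{d+2}\ge s/(2\gamma)$.

Lem. 3 gives $\ell_{\mathsf L}(\Phi)\le s$, whereas Thm. 4 gives
$$\ell_{\mathsf C}(\Phi)\ \ge\ \frac{(d-1)\,s}{2\gamma(k^2+k)}\ =\ \Omega\!\left(\frac{s\log s}{\log\log s}\right).\qquad∎$$

It follows that no fixed bound on the paths used by $(\mathsf{Pr}_i)$ retains the whole speed-up.

**Corollary 1 (Bounded Propagation).** *Let $n\ge2$ and $J\ge1$. Let $\mathsf C_J$ extend a local calculus $\mathsf C$ by propagation along paths of at most $J$ atoms. Then $S_{\mathsf C_J}(s)=\Omega\big(s\log s/(J\log\log s)\big)$, with a constant independent of $J$.*

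*Proof.* By Lem. 1, each such propagation can be replaced by $O(J)$ inferences of $\mathsf G$. Now apply Thm. 1. ∎

**A Note on Stronger Calculi.** The proof of Thm. 4 uses three features of local calculi. Derivations are trees, which gives each node a single map $I$ and makes the subderivations of breaks disjoint. Cuts are analytic, which gives the three kinds of formulae. Initial sequents are atomic, as in [6], which is needed for Lem. 6. We claim no lower bound for shared subderivations, unrestricted cut, or compound initial sequents.

## 5 Conclusion

For tree-like derivations and fixed $n,m$, refining $\mathsf{G3Ldm}_n^m$ saves more than a constant factor in length exactly when $n\ge2$. In that case, the largest factor saved at refined length $s$ is $\Theta(\log s/\log\log s)$. Adding finitely many sound structural rules and analytic cut to the unrefined calculus does not remove the gap. It remains open whether the gap survives unrestricted cut, and whether a single translation can meet the bounds of Thm. 2 and Thm. 3 at once.

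## Appendix

## A Proofs

**Theorem 3 (Height).** *If $w:\phi$ has an $\mathsf L$-derivation of height $h$, then it has a $\mathsf G$-derivation of height $O(h)$.*

*Proof.* For $n\le1$, the translations of Thm. 2 have constant cost per inference. Let $n\ge2$ and $\mu:=m+n+1$.

We copy the derivation upwards, keeping at most $n$ components per agent between copied inferences. An inference adds at most $\mu$ labels, so there are never more than $n+\mu$ components per agent. While agent $i$ has more than $n$, we apply $(\mathsf{APC}_n^i)$ to labels from $n+1$ distinct components. Each premise has one $i$-component fewer. We resume the simulation in every resulting premise. This is possible because extra atoms on existing labels invalidate no inference.

Give each component a root and a *rank* $\rho$, such that each of its labels is within $\rho$ links of the root. Singletons have rank $0$. At a merge, link the two roots and keep the one of larger rank. If the ranks are equal, keep either root and increase the rank by one.

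We claim that the labels of a component of rank $\rho$ met at least $\rho+1$ components at some stage of the branch. This is clear for rank $0$, and it is inherited under merges of unequal rank. Suppose that two components of rank $\rho$ merge, and take the later of their two witnessing stages. At that stage, one of them met at least $\rho+1$ components, and the other met at least one further component. This proves the claim.

All ranks are therefore below $n+\mu$. By Lem. 1, each merge and each propagation has constant cost. Along any branch, each copied inference causes a bounded number of merges, so the resulting height is $O(h)$. ∎

**Lemma 5 (Other Inferences).** *Let $\Lambda$ be aimed at $r$, and be the conclusion of an inference that is neither $(\mathsf{id})$ nor a frame inference. Then some premise $\Lambda'$ is aimed at $r$ and has this property: every $R$ that refutes $\Lambda$, and makes the released formula false if there is one, refutes $\Lambda'$.*

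*Proof.* Both conjuncts of a control conjunction are control formulae. Exactly one disjunct of a control disjunction is a control formula. We distinguish four cases.

(i) *The principal formula is a control formula.* It covers $r$. For $(\wedge)$, choose the conjunct that covers $r$. For $(\vee)$, the control disjunct covers $r$. The other disjunct is either the released formula, or is $\overline r$ with $r$ an exit variable, which Def. 7 permits.

(ii) *The principal formula is $\overline\psi$, with $\psi$ a control formula.* If $\psi$ is a conjunction, take the only premise. If $\psi$ is a disjunction, choose the negation of its control disjunct. In both cases we add only negations of control subformulae of $\psi$. These subformulae do not cover $r$ unless $\psi$ does, so the aim is preserved.

(iii) *The inference is a cut on $\psi,\overline\psi$, with $\psi$ a control formula.* Choose $\psi$ if it covers $r$, and $\overline\psi$ otherwise.

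(iv) *The principal formula is a graph formula.* The aim is unaffected. The only conjunctions are of the form $w:p_x\wedge\langle1\rangle p_y$. Choose the left premise if $I(w)\ne x$, and the right premise otherwise. The new formula is then false whenever the conjunction is false.

The rules $(\vee)$, $(\Diamond)$ and $(\langle1\rangle)$ preserve refutation by the semantic clauses. If $\Box\overline p_x$ or $\Box(\overline p_x\vee[1]\overline p_y)$ is false, then its body is false at $x=I(z)$. If $[1]\overline p_y$ is false at $I(w)$, then $(I(w),y)\in R$. Since $I(z)=y$, the atom $\mathcal R_1wz$ is true and $z:\overline p_y$ is false.

In every case, the choice of premise is independent of $R$. ∎
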